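# A Randomized Algorithm for Minimum Cost Flow Problems with $\tilde O(|E|^{\varepsilon})$ Matrix Inversions of Order $\tilde O(|V|)$

Claude

*Autonomous unpublished manuscript*

**Abstract** Masuzawa, Mizuno and Mori solve the capacitated minimum cost flow problem, with integer data bounded by $M$, in $O(|E|^{0.5}\log(|V|M))$ iterations. Each iteration solves a linear system of order $|V|$. Later interior point algorithms need $\tilde O(|V|^{0.5})$ iterations. For every fixed $\varepsilon>0$, we give a randomized algorithm that finds an exact optimum of a feasible instance with high probability in $\tilde O(|E|^{\varepsilon})$ iterations. An iteration inverts one matrix of order $\tilde O(|V|)$ and has polylogarithmic parallel depth. It takes either $\tilde O(|V|^{\omega})$ unit-cost arithmetic operations on long numbers or $\tilde O(|V|^{\omega+2})$ bit operations, where $\omega<2.38$ is an exponent of matrix multiplication. Here $\tilde O$ hides a power of $\log(|V|M)$ that depends on $\varepsilon$. The best sequential running time is not improved.

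## 1. Introduction

Let $(V,E)$ be a connected digraph without loops or parallel arcs, with $n=|V|\ge2$ and $m=|E|$. Let $A$ be its node-arc incidence matrix, so that $Ax$ is the vector of net inflows. We consider the problem

$$(P)\qquad \min\ c^tx\quad\text{subject to}\quad Ax=b,\quad 0\le x\le u .$$

The entries of $b,c,u$ are integers of absolute value at most $M\ge1$, and we assume that $(P)$ is feasible.

We fix $\varepsilon>0$. All constants, including exponents, may depend on it. We write $\mathrm{poly}$ for $(nM)^{O(1)}$, and $\tilde O$ hides a factor $\log^{O(1)}(nM)$. "With high probability" means with failure probability at most $(n\log 2M)^{-C}$ for any prescribed constant $C$. We let $\omega>2$ be the exponent of a fixed bilinear matrix multiplication algorithm over the rationals; one may take $\omega<2.38$ [9]. The depth of an algorithm is its parallel time.

Masuzawa, Mizuno and Mori [17] solve $(P)$ in $O(m^{0.5}\log(nM))$ interior point iterations of $O(n^3)$ arithmetic operations each. Daitch and Spielman [10] made an iteration cost $\tilde O(m)$, and Lee and Sidford [16] reduced the number of iterations to $\tilde O(n^{0.5})$. Exponents below $0.5$ are known for unit capacities; see [2]. The sequential running time was brought down to almost linear by Chen et al. [8] and to $\tilde O(m)$ by Wice [23]. These two algorithms make long sequences of small updates. Van den Brand et al. [6] attain depth $\tilde O(n^{0.5})$ with $\tilde O(m+n^{1.5})$ operations.

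Depth $\tilde O(1)$ is possible by scaling and a reduction to perfect matching [14, 18, 20]. That reduction gives every capacitated arc at least one row of a matrix. Its operation count is therefore at least $m^{\omega}$, which is $n^{2\omega}$ on dense graphs, even if arithmetic has unit cost.

We show that $\tilde O(m^{\varepsilon})$ iterations suffice, with matrices of order $\tilde O(n)$, for general costs and capacities. In the unit-cost arithmetic model of [17], our algorithm has

$$\text{depth }\ \tilde O(m^{\varepsilon})\qquad\text{and}\qquad \tilde O(n^{\omega}m^{\varepsilon})\ \text{ operations in total.}$$

When $\log M=n^{o(1)}$ and $\varepsilon$ is small, this improves all three bounds of [17]. It also improves the iteration bound of [16] and the depth of [6] by a polynomial factor. We know of no earlier algorithm for $(P)$ with such a depth and so few operations. As a by-product, two parties who share the arcs can solve $(P)$ by exchanging $\tilde O(nm^{\varepsilon})$ bits. The best earlier bound known to us is $\tilde O(n^{1.5})$ [12].

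The result has three limitations.

- The algorithm is randomized, and it is not an interior point algorithm. Its matrices are not Laplacians.
- The matrix entries have up to $(nM)^{O(1)}$ bits. We only add, subtract, multiply, divide and compare them. If bit operations are counted, a variant has the same depth and takes $\tilde O(n^{\omega+2}m^{\varepsilon})$ operations.
- On one processor, the algorithms of [6, 8, 23] are faster.

The main step reduces $(P)$ to $\tilde O(m^{\varepsilon})$ *uncapacitated* problems with $\tilde O(n)$ nodes each. The usual way of removing capacities creates $m$ nodes. Our reduction builds on iterative refinement for $p$-norms [1], its combination with expanders and sampling [15], and sampling arguments for cuts [3]. Each uncapacitated problem is then solved by a matrix recursion on the bits of the demand vector. The recursion uses scaling [11, 21], the encoding of costs by orders of minors [18, 19], and the recovery of dual solutions from an inverse matrix [22].

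Section 2 describes the algorithm. Section 3 analyzes its outer loop and its stopping criterion. Section 4 constructs the uncapacitated subproblem, and Section 5 solves it. Section 6 counts the iterations and the operations.

## 2. The algorithm

Put

$$k=\max\{2,\lceil1/\varepsilon\rceil\},\quad \alpha=1/k,\quad m'=2m+n,\quad \rho=\lceil((k+1)m')^{\alpha}\rceil,\quad \psi(t)=\frac{(t^+)^{1+\alpha}}{1+\alpha},$$

where $t^+=\max\{t,0\}$. Thus $\psi'(t)=(t^+)^\alpha$. For an arc $e=(i,j)$ and a vector $y$ on the nodes, write $\Delta_ey=y_j-y_i$.

We first perturb the costs, as in [10, 18]. Take a sufficiently large integer $\Xi=\mathrm{poly}$. Replace each $c_e$ by $(n\Xi+1)c_e+\xi_e$, where the $\xi_e$ are independent and uniform in $\{1,\dots,\Xi\}$. From now on $c$ denotes the perturbed costs.

Following the Big M construction of [17], we add a node $s$. We join it to every $v\in V$ by uncapacitated arcs $(s,v)$ and $(v,s)$ of cost $M_c=n\max_e|c_e|+1$. Any $x$ with $0\le x\le u$ extends to a feasible flow of this artificial network: put $(b-Ax)_v^+$ on $(s,v)$ and $(Ax-b)_v^+$ on $(v,s)$. This is the cheapest extension, and its cost is

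$$\Pi(x)=c^tx+M_c\|Ax-b\|_1 .$$

The *residual graph* of $x$ contains each $e\in E$ with $x_e<u_e$, with capacity $r_e=u_e-x_e$. It also contains the reverse of each original or artificial arc with positive flow. The capacity of a reverse arc is that flow, and its cost is negated. There are at most $m'$ residual arcs. Given $G>0$, define on these arcs

$$w_e=(m'r_e^{k+1}/G)^{\alpha},\qquad t_e(y)=\Delta_ey-c_e,\qquad f_e(y)=w_e\psi'(t_e(y)),$$

$$F(y)=\sum_e w_e\psi(t_e(y)).$$

Let $\eta_0$ be the largest power of two not exceeding $1/(225mM_c\rho)$. The number $T=\tilde O(1)$ is fixed in Lemma 5.

**Step 1:** Set $x=0$. Let $G$ be the least power of two that is at least $1+\Pi(0)+\sum_{e\in E}|c_e|u_e$.

**Step 2:** Carry out Steps 3 to 5 a total of $2\rho$ times, and then go to Step 6.

**Step 3:** Form the residual graph of $x$ and the function $F$. Set $y=0$.

**Step 4:** Repeat $T$ times: construct the subproblem of Section 4 at $y$, solve it as in Section 5 to obtain a vector $z$, and replace $y$ by $y+z$.

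**Step 5:** Compute each $f_e(y)$ within $\eta_0$. Change $x$ by sending $f_e(y)/\rho$ along each residual arc $e$. Move each $x_e$ to the nearest multiple of $\eta_0$ in $[0,u_e]$.

**Step 6:** If $G>1$, halve $G$ and return to Step 2. Otherwise round $x$ to the nearest integer vector and output it.

## 3. The artificial problem and a stopping criterion

**Lemma 1** *With high probability, the perturbed problem has a unique optimum $x^*$. This flow is integral and optimal for $(P)$, and*

$$\|x-x^*\|_\infty\le\Pi(x)-\Pi(x^*)\qquad\text{whenever } 0\le x\le u .$$

**Proof:** Fix all perturbations except $\xi_e$. The optimal value is a concave piecewise linear function of $\xi_e$ with integer slopes in $[0,M]$, so it has at most $M$ breakpoints. Two optima can differ on $e$ only at a breakpoint. Hence the optimum is unique, and therefore integral, with probability at least $1-mM/\Xi$.

The $\xi_e$ contribute at most $n\Xi$ to the cost of a simple cycle. A residual cycle of negative original cost would thus have negative perturbed cost. So $x^*$ is optimal for $(P)$.

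Decompose the extension of $x$ minus $x^*$ conformally into simple cycles. A cycle that avoids $s$ has positive integer cost, by uniqueness. A cycle through $s$ costs at least $2M_c-n\max_e|c_e|\ge1$. The total weight of the cycles is therefore at most $\Pi(x)-\Pi(x^*)$. □

We assume this event from now on, and call $g=\Pi(x)-\Pi(x^*)$ the gap. The numbers $G$, $r_e$ and $w_e$ always lie between $1/\mathrm{poly}$ and $\mathrm{poly}$.

**Lemma 2** *There are an integer $Y=\mathrm{poly}$ with $Y\ge M_c$ and a number $\gamma=1/\mathrm{poly}$ such that the following hold whenever $g\le G$.*

*(a) $F$ has a minimizer $y^*$ with $\|y^*\|_\infty\le Y$.*

*(b) If $F(y)-F(y^*)\le\gamma$, then the gap after Step 5 is at most $(1-1/\rho)g+0.4G/\rho$.*

**Proof:** Let $f^*$ minimize

$$c^tf+\frac{G}{(k+1)m'}\sum_e(f_e/r_e)^{k+1}$$

over the circulations $f\ge0$ of the residual graph. Compare it with $f=0$ and with the circulation that leads to $x^*$, which satisfies $f\le r$. This shows that the minimum is at most $\min\{0,-g+G/3\}$.

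Let $\rho^*=\max_e f^*_e/r_e$. If $\rho^*>0$, then $f^*/\rho^*$ is a feasible augmentation, so $c^tf^*\ge-\rho^*g\ge-\rho^*G$. Since the minimum is nonpositive, $(\rho^*)^k\le(k+1)m'$. Thus $\rho^*\le\rho$. Augmenting by $f^*/\rho$ is feasible and leaves a gap of at most

$$(1-1/\rho)g+G/(3\rho). \tag{1}$$

The optimality conditions give a vector $y^*$ with $f^*=f(y^*)$. Since $f^*$ is a circulation, $\nabla F(y^*)=0$. The conditions say that $t_e(y^*)=(f_e^*/w_e)^k$ if $f_e^*>0$, and $t_e(y^*)\le0$ otherwise. These are difference constraints whose right-hand sides are bounded by $\mathrm{poly}$. A shortest path solution of them proves (a).

For (b), write $t=t_e(y)$ and $t^*=t_e(y^*)$. Then

$$F(y)-F(y^*)=\sum_ew_e\int_{t^*}^{t}\bigl(\psi'(v)-\psi'(t^*)\bigr)\,dv .$$

We have $|\psi'(v)-\psi'(v')|\le|v-v'|^\alpha$. If $|\psi'(t)-\psi'(t^*)|=d$, the integrand has absolute value at least $d/2$ on the last $(d/2)^k$ of the interval. The integral is then at least $(d/2)^{k+1}$. So a small enough $\gamma=1/\mathrm{poly}$ ensures $|f_e(y)-f_e^*|\le\eta_0$ for every $e$.

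The result of Step 5 now differs from the exact augmentation by at most $5\eta_0$ in each coordinate. The function $\Pi$ is $3M_c$-Lipschitz in each coordinate. The gap therefore exceeds (1) by at most $15mM_c\eta_0\le G/(15\rho)$. □

## 4. An uncapacitated subproblem

We construct a subproblem of the form

$$(S)\qquad \max\ \beta^t\zeta\quad\text{subject to}\quad \zeta_j-\zeta_i\le\ell_{ij}\quad(1\le i,j\le N).$$

Here $\beta$ and $\ell$ are integral and bounded by $W$ in absolute value, $\sum_i\beta_i=0$, $\ell\ge0$ and $\ell_{ii}=0$. It is the dual of an uncapacitated flow problem on $N$ nodes with costs $\ell$ and net inflows $\beta$.

Let $\eta=1/\mathrm{poly}$ be a small power of two, chosen in Lemma 5. We keep $\|y\|_\infty\le Y$, with all entries of $y$ multiples of $\eta$. Write $t_e=t_e(y)$ and $f_e=f_e(y)$. Call $e$ *active* if $t_e>0$.

An undirected graph has conductance at least $\phi$ if every node set $U$ with at most half of the total degree is left by at least $\phi\sum_{v\in U}\deg v$ edges. We use the following result of [7].

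> Given a graph with $m$ edges and $\phi\in(0,1)$, one can partition its nodes so that each part induces a graph of conductance at least $\phi$, and only $\tilde O(\phi m)$ edges join different parts. The algorithm succeeds with high probability, takes $\tilde O(m/\phi^2)$ operations, and has depth $\tilde O(1/\phi^4)$.

Group the active arcs by $\lfloor\log_2t_e\rfloor$ and $\lfloor\log_2f_e\rfloor$. Ignore directions and split each group into at most four simple graphs. Choose $\phi$, with $1/\phi=\tilde O(1)$, so that the partition cuts at most half of the edges. Apply it to each graph, and repeat on the cut edges.

This partitions the active arcs into *pieces* whose node sets have total size $\tilde O(n)$. Each piece has conductance at least $\phi$. Its values $f_e$ agree within a factor 2. It also has a power of two $\sigma\ge\eta$ such that $\sigma\le t_e<2\sigma$ on all its arcs.

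We introduce a variable $z_v$ for each node. For each piece, we introduce a separate variable $a_v$ at each of its nodes, and put $h_v=z_v-a_v$. In a term that belongs to an active arc, $a$, $h$ and $\sigma$ refer to the piece of that arc. The pair $(z,a)$ is *admissible* if $\|y+z\|_\infty\le Y$ and $|h_v|\le\sigma$ in every piece. Define

$$\Lambda=\sum_{e\text{ active}}f_e\,\Delta_eh,\qquad R=\sum_eR_e,$$

where, for $e=(i,j)$,

$$R_e=\begin{cases} f_e(h_i^2+h_j^2)/\sigma+2f_e(\Delta_ea)^++w_e\psi(\Delta_ea)&\text{if $e$ is active},\\ w_e\psi(t_e+\Delta_ez)&\text{otherwise.}\end{cases}$$

The next lemma says that $\Lambda+R$ bounds the change in $F$, and that a good step remains even if $R$ is overestimated by a large factor.

**Lemma 3** *Let $\kappa\ge1$, $\theta=(8\kappa)^k$, $B=768k\kappa\theta/\phi^2$ and $\lambda=128k\kappa B/\phi^2$.*

*(a) Every admissible pair satisfies $F(y+z)-F(y)\le\Lambda+R$.*

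*(b) Some admissible pair satisfies $\Lambda+\kappa R\le\bigl(F(y^*)-F(y)\bigr)/\lambda$.*

**Proof:** For every real $v$,

$$\tfrac\alpha2\min\{|v|,1\}\le|\psi'(1+v)-1|\le|v| .$$

Integrating and scaling, we get, for $t>0$ and $|d|\le2Bt$,

$$\frac{t^{\alpha-1}d^2}{8kB}\le\psi(t+d)-\psi(t)-t^\alpha d\le\frac{t^{\alpha-1}d^2}{2}. \tag{2}$$

Since $\psi'$ is subadditive, we also have, for all real $t$ and $d$,

$$\psi(t+d)-\psi(t)\le\psi'(t)d^++\psi(d). \tag{3}$$

(a) The term of an inactive arc changes by exactly $R_e$. For an active arc, write $\Delta_ez=\Delta_eh+\Delta_ea$. By (2), the step $\Delta_eh$ changes its term by at most $f_e\Delta_eh+f_e(h_i^2+h_j^2)/\sigma$. After this step the argument is at most $3t_e$, and $3^\alpha\le2$. By (3), the step $\Delta_ea$ adds at most $2f_e(\Delta_ea)^++w_e\psi(\Delta_ea)$.

(b) Put $z^*=y^*-y$ and $t_e^*=t_e(y^*)$. In each piece, let $\bar z$ be a median of $z^*$ weighted by the degrees in the piece. Let $h_v^*$ be the point of $[-B\sigma,B\sigma]$ nearest to $z_v^*-\bar z$, and put $a^*=z^*-h^*$. We take $(z,a)=(z^*,a^*)/\lambda$. This pair is admissible because $\lambda\ge B\ge1$.

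For an inactive arc we have $t_e+\Delta_ez\le t_e^*/\lambda$. Since $\lambda\ge\theta$, it follows that

$$\lambda\kappa R_e\le\kappa\lambda^{-\alpha}w_e\psi(t_e^*)\le w_e\bigl(\psi(t_e^*)-\psi(t_e)\bigr). \tag{4}$$

Now fix a piece. All sums below run over its arcs $e=(i,j)$. Put

$$Q=\sum f_e\bigl((h_i^*)^2+(h_j^*)^2\bigr),\qquad Z_e=\kappa\bigl(2f_e(\Delta_ea^*)^++\lambda^{-\alpha}w_e\psi(\Delta_ea^*)\bigr).$$

Then

$$\lambda\sum(f_e\Delta_eh+\kappa R_e)=\sum(f_e\Delta_eh^*+Z_e)+\frac{\kappa Q}{\lambda\sigma}. \tag{5}$$

We claim that

$$Z_e+w_e\psi(t_e+\Delta_eh^*)\le w_e\psi(t_e^*)+6\kappa\theta\sigma f_e\cdot\mathbf 1[\Delta_ea^*\ne0]. \tag{6}$$

Both $h_v^*$ and $a_v^*$ are nondecreasing functions of $z_v^*$. Hence $\Delta_eh^*$ and $d=\Delta_ea^*$ cannot have opposite signs. Also $t_e^*=t_e+\Delta_eh^*+d$.

If $d=0$, then (6) is an equality. If $d<0$, its left side is at most $w_e\psi(t_e)\le2\sigma f_e$. If $d>0$, then $d\le t_e^*$ and

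$$Z_e\le\kappa w_ed\,\bigl(2t_e^\alpha+(t_e^*/\lambda)^\alpha\bigr).$$

When $t_e^*\le\theta t_e$, this gives $Z_e\le3\kappa f_ed\le6\kappa\theta\sigma f_e$, and (6) follows from the monotonicity of $\psi$. When $t_e^*>\theta t_e$, it gives

$$Z_e\le\tfrac38w_ed\,(t_e^*)^\alpha\le w_e\frac{d}{t_e^*}\psi(t_e^*)\le w_e\bigl(\psi(t_e^*)-\psi(t_e^*-d)\bigr),$$

by convexity. This proves (6).

An arc with $\Delta_ea^*\ne0$ has an end $v$ with $|h_v^*|=B\sigma$. The sum of $f_e$ over such arcs is therefore at most $Q/(B\sigma)^2$.

Next we use the usual Cheeger argument. Let $q$ be the positive or the negative part of $h^*$. Its support has at most half of the total degree. Integration over level sets and the Cauchy–Schwarz inequality give

$$\phi\sum(q_i^2+q_j^2)\le\sum|q_i^2-q_j^2|\le\Bigl(\sum(\Delta_eq)^2\Bigr)^{1/2}\Bigl(2\sum(q_i^2+q_j^2)\Bigr)^{1/2}.$$

So $\sum(\Delta_eq)^2\ge(\phi^2/2)\sum(q_i^2+q_j^2)$. Add this inequality for the two parts, and recall that the $f_e$ agree within a factor 2. We obtain $\sum f_e(\Delta_eh^*)^2\ge\phi^2Q/4$. By (2) and $t_e<2\sigma$,

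$$\sum f_e\Delta_eh^*\le\sum w_e\bigl(\psi(t_e+\Delta_eh^*)-\psi(t_e)\bigr)-\frac{\phi^2Q}{64kB\sigma}.$$

Together with (6), this bounds (5) by

$$\sum w_e\bigl(\psi(t_e^*)-\psi(t_e)\bigr)+\frac Q\sigma\Bigl(\frac{6\kappa\theta}{B^2}+\frac\kappa\lambda-\frac{\phi^2}{64kB}\Bigr).$$

The last bracket is zero by the choice of $B$ and $\lambda$. Summing over the pieces and adding (4) proves (b). □

A *hinge* is a function $H(\zeta)=(\zeta_j-\zeta_i-o)^+$ with tail $i$, head $j\ne i$ and offset $o\ge0$. In a problem of the form $(S)$, each hinge in the objective needs a variable of its own. However, a maximum of hinges with a common tail or a common head also needs only one variable. We therefore replace sums by maxima.

**Lemma 4** *Let $\mathcal E_0$ be a family of $J$ hinges in $N_0$ variables, and let $L\ge2\ln(N_0(J+1))$ be an integer with $L\ge2$. Obtain $\mathcal E_{l+1}$ by keeping each member of $\mathcal E_l$ independently with probability $1/2$. Define*

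$$\widetilde H=4L^2\sum_{l=0}^{L-1}2^l\sum_{v=1}^{N_0}\Bigl(\max_{H\in\mathcal E_l\text{ with tail }v}H+\max_{H\in\mathcal E_l\text{ with head }v}H\Bigr),$$

*where an empty maximum is zero.*

*(a) For each fixed $\zeta$, $\ \mathbb E\,\widetilde H(\zeta)\le8L^3\sum_{H\in\mathcal E_0}H(\zeta)$.*

*(b) With probability at least $1-Le^{-L}-J2^{-L}$, the inequality $\sum_{H\in\mathcal E_0}H(\zeta)\le\widetilde H(\zeta)$ holds for all $\zeta$ simultaneously.*

**Proof:** For (a), bound each maximum by the corresponding sum.

For (b), let $\mathcal A_l=\{H\in\mathcal E_l:H(\zeta)>\vartheta\}$, where $\vartheta>0$. Let $U_l$ be the set of tails and heads of its members.

Condition on $\mathcal E_l$. For a fixed set $U_l$ of size $d\ge2$, the family $\mathcal A_l$ is determined by a cell of an arrangement of at most $J$ hyperplanes in the $d+1$ variables $(\zeta_{U_l},\vartheta)$. A point on a hyperplane can be moved into a cell, without changing $\mathcal A_l$, by increasing $\vartheta$ slightly. So at most $N_0^d(J+1)^{d+1}\le e^{Ld}$ families $\mathcal A_l$ have $|U_l|=d$.

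For each of them, Hoeffding's inequality shows that

$$(1-1/L)|\mathcal A_l|\le2|\mathcal A_{l+1}|+L^2|U_l| \tag{7}$$

fails with probability at most

$$\exp\Bigl(-\frac{(|\mathcal A_l|/L+L^2d)^2}{2|\mathcal A_l|}\Bigr)\le e^{-2Ld}.$$

Hence, with the stated probability, $\mathcal E_L$ is empty and (7) holds for all $l<L$, $\zeta$ and $\vartheta$. Since $(1-1/L)^{-L}\le4$, iterating (7) gives

$$|\mathcal A_0|\le4L^2\sum_{l<L}2^l|U_l| .$$

For each $v\in U_l$, one of the two maxima at $v$ on level $l$ exceeds $\vartheta$. Integration over $\vartheta>0$ proves (b). □

**Lemma 5** *Step 4 can be implemented with $T=\tilde O(1)$ subproblems $(S)$, each with $N=\tilde O(n)$ and $W=\mathrm{poly}$. Each is constructed in $\tilde O(n^2)$ bit operations and depth $\tilde O(1)$. If $g\le G$ and integral optimal solutions of the subproblems are used, then with high probability the final $y$ satisfies $F(y)-F(y^*)\le\gamma$.*

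**Proof:** A comparison of slopes shows that

$$\psi(d)\le\sum_{i\in\mathbb Z}2^i(d-2^{ki})^+\le2\psi(d),\qquad d^2\le\sum_{i\in\mathbb Z}2^{i+1}(|d|-2^i)^+\le2d^2 .$$

Substitute these series into $R$, counting a term with $|d|$ as two hinges. At an admissible pair, all variables have absolute value at most $5Y$. Terms with breakpoints above $10Y$ thus vanish, and we drop them. We also drop the terms of the two series with breakpoints below $\eta$. Because $|h_v|\le\sigma$, this loses $O(\eta^\alpha w_eY+\eta f_e)$ per arc. Finally, round each coefficient up to a power of two.

The result is a weighted sum $\widehat R$ of $\tilde O(m)$ hinges in the variables $(z,a)$. Its offsets are nonnegative multiples of $\eta$, and its coefficients take $\tilde O(1)$ distinct values. Let $\widehat\Lambda$ be $\Lambda$ with each $f_e$ rounded to a multiple of $\eta$. At admissible pairs,

$$R-\delta\le\widehat R\le4R,\qquad|\widehat\Lambda-\Lambda|\le\delta,\qquad \delta=\eta^\alpha\,\mathrm{poly},$$

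where this last polynomial does not depend on $\eta$.

Apply Lemma 4 to the hinges of each coefficient value, with $L$ a large multiple of $\log(nM)$. Let $\widetilde R$ be the weighted sum of the resulting functions, and put $\kappa=64L^3$. With high probability, $\widetilde R\ge\widehat R$ everywhere. The pair in Lemma 3(b) is fixed before the sampling. By Markov's inequality, $\widetilde R\le\kappa R$ at that pair with probability at least $1/2$.

The subproblem is to minimize $\widehat\Lambda+\widetilde R$ over the admissible pairs. We write its maxima as

$$\max_j(\zeta_j-\zeta_v-o_j)^+=\min\{\zeta'-\zeta_v:\ \zeta_v-\zeta'\le0,\ \zeta_j-\zeta'\le o_j\ \text{for all }j\},$$

$$\max_i(\zeta_v-\zeta_i-o_i)^+=\min\{\zeta_v-\zeta'':\ \zeta''-\zeta_v\le0,\ \zeta''-\zeta_i\le o_i\ \text{for all }i\}.$$

This adds $\tilde O(n)$ variables. With one further variable as the origin, admissibility is also a system of difference constraints. All right-hand sides are nonnegative multiples of $\eta$. Give every unconstrained pair of variables the bound $10Y$. This changes nothing, since the best values of $\zeta'$ and $\zeta''$ lie in $[-5Y,5Y]$.

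The objective is a linear combination of differences. After scaling, we therefore have a problem $(S)$ of the stated size. Its integral solutions give vectors $z$ whose entries are multiples of $\eta$. Besides the decomposition into pieces, the construction needs only sorting, sampling, sums, and $k$-th roots to $\tilde O(1)$ bits.

Put $\Gamma=F(y)-F(y^*)$. The zero pair has objective value zero. By Lemma 3(a), with high probability the step increases $\Gamma$ by at most $2\delta$. If the Markov event also occurs, Lemma 3(b) shows that the new value is at most $(1-1/\lambda)\Gamma+3\delta$.

Initially $\Gamma\le\mathrm{poly}$, and $\lambda=\tilde O(1)$. At each step the Markov event has conditional probability at least $1/2$. So, for a suitable $T=O(\lambda\log(nM))$, with high probability the final value is at most $\gamma/2+3T\delta$. A sufficiently small $\eta=1/\mathrm{poly}$ makes this at most $\gamma$. □

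## 5. Solving the subproblem by matrix inversions

We first make the costs small.

**Lemma 6** *An integral optimum of $(S)$ can be obtained from integral optima of $O(\log2W)$ successive problems with the same $\beta$ and with $0\le\ell_{ij}\le N$.*

**Proof:** We solve the problems with costs $\lfloor\ell/2^l\rfloor$ for decreasing $l$, starting with zero costs and $\zeta=0$. Let $\zeta$ be an integral optimum at level $l+1$, and let $f$ be an optimal flow at that level. The reduced costs

$$\ell'_{ij}=\lfloor\ell_{ij}/2^l\rfloor+2\zeta_i-2\zeta_j$$

are nonnegative, and they are at most 1 on the support of $f$.

Let $f'$ be an optimal flow for the costs $\min\{\ell'_{ij},N\}$. Suppose that it uses an arc with $\ell'_{ij}>N$. Some cycle in a conformal decomposition of $f-f'$ decreases the flow on this arc. That cycle increases the flow on at most $N-1$ arcs, each of cost at most 1. Its cost is negative, which is a contradiction.

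Truncation at $N$ therefore preserves the optimal value. Adding $2\zeta$ to an optimum of the truncated problem gives an optimum at level $l$. □

Assume now that $\ell_{ij}\le N$. For an integer vector $\beta$ with sum zero, let $\Phi(\beta)$ be the minimum cost of a nonnegative flow with net inflows $\beta$. This function is subadditive.

We work with rational functions in an indeterminate $\tau$ over any field, to which further indeterminates are adjoined as needed. Let $\operatorname{ord}$ denote the lowest exponent of $\tau$ in the Laurent expansion. Let $\chi_I$ be the indicator vector of a set $I$. An $N\times N$ matrix $H$ *represents* $\beta$ if

$$\operatorname{ord}\det H[I,J]=\Phi(\beta+\chi_J-\chi_I)-\Phi(\beta)\qquad\text{whenever }|I|=|J|. \tag{8}$$

Such a matrix solves $(S)$. Indeed, by (8), $\zeta_j=\operatorname{ord}H_{1j}$ is the distance from node 1 to node $j$ in the residual graph of an integral optimal flow. These distances satisfy $\zeta_j-\zeta_i\le\ell_{ij}$, with equality on the arcs that carry flow. They are therefore optimal.

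We begin by representing $0$. Form the matrix $(\xi_{ij}\tau^{\ell_{ij}})$ with distinct indeterminates $\xi_{ij}$. Its determinant has order zero. A term of the cofactor that omits row $j$ and column $i$ corresponds to a path from $i$ to $j$ together with cycles and loops. Hence the $(i,j)$ entry of the inverse has order $d_{ij}$, the distance from $i$ to $j$.

Put $H_0=(\xi'_{ij}\tau^{d_{ij}})$, with new indeterminates. The order of $\det H_0[I,J]$ is the minimum cost of an assignment of $I$ to $J$ under $d$. By path decomposition, this cost equals $\Phi(\chi_J-\chi_I)$. So $H_0$ represents $0$.

**Lemma 7** *Suppose that $H$ represents $\beta$. Let $D_1,D_2,D_1',D_2'$ be diagonal matrices of distinct new indeterminates, and put*

$$S_{ab}=H+D_aHD_b'\qquad(a,b\in\{1,2\}).$$

*If $|X|=|X'|$, then $S_{22}[X,X']$ is nonsingular, and*

$$H'=S_{11}-S_{12}[\,\cdot\,,X']\;S_{22}[X,X']^{-1}\,S_{21}[X,\cdot\,] \tag{9}$$

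*represents $2\beta+\chi_{X'}-\chi_X$.*

**Proof:** The block matrix $S=(S_{ab})$ factors as

$$S=\begin{pmatrix}\mathrm{Id}&D_1\\ \mathrm{Id}&D_2\end{pmatrix}\begin{pmatrix}H&0\\0&H\end{pmatrix}\begin{pmatrix}\mathrm{Id}&\mathrm{Id}\\D_1'&D_2'\end{pmatrix}. \tag{10}$$

Consider a minor of $S$. Let $\mu,\mu'\in\{0,1,2\}^N$ count how often each node occurs among its rows and among its columns. We show that the order of this minor is

$$\Phi(2\beta+\mu'-\mu)-2\Phi(\beta). \tag{11}$$

By the Cauchy–Binet formula, the minor is a combination of the products $\det H[I_1,J_1]\det H[I_2,J_2]$ with

$$\chi_{I_1}+\chi_{I_2}=\mu,\qquad\chi_{J_1}+\chi_{J_2}=\mu',\qquad|I_1|=|J_1| .$$

Each outer factor of (10) consists of one $2\times2$ block per node. A node $v$ with $\mu_v=2$ contributes the same factor $(D_2-D_1)_{vv}$ to every coefficient. A node with $\mu_v=1$ contributes 1 if it lies in $I_1$, and an indeterminate of its own if it lies in $I_2$. The same holds for the columns.

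Up to signs and a common factor, the coefficients are thus distinct monomials, and nothing cancels. The order of the minor is the minimum of

$$\Phi(\beta+\chi_{J_1}-\chi_{I_1})+\Phi(\beta+\chi_{J_2}-\chi_{I_2})-2\Phi(\beta).$$

This minimum is at least (11), by subadditivity.

Conversely, let $f$ be an integral optimal flow for $2\beta+\mu'-\mu$. Consider triples $(f_1,\mu_1,\mu_1')$ in which $f_1$ has net inflows $\beta+\mu_1'-\mu_1$. This system is totally unimodular, and $(f,\mu,\mu')/2$ satisfies it. It therefore has an integral solution between the floor and the ceiling of that point. The vectors $\mu_1$, $\mu-\mu_1$, $\mu_1'$ and $\mu'-\mu_1'$ are then indicator vectors of sets $I_1,I_2,J_1,J_2$. The flows $f_1$ and $f-f_1$ show that the minimum is at most (11).

In particular, $\det S_{22}[X,X']$ has finite order and is nonzero. By Schur's formula, $\det H'[I,J]$ is the minor of $S$ on rows $(I,X)$ and columns $(J,X')$, divided by $\det S_{22}[X,X']$. Subtracting two instances of (11) gives (8) for $H'$. □

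An integer vector with sum zero has an even number of odd entries. Halve the vector, round half of the fractional entries up, and round the others down. Repeat until all entries lie in $\{-1,0,1\}$, and then pass to the zero vector. Read backwards, this gives a sequence

$$0=\beta^0,\ \beta^1,\ \dots,\ \beta^K=\beta,\qquad \beta^{l+1}-2\beta^l\in\{-1,0,1\}^N,\qquad 2^K=O(W),$$

in which every vector has sum zero. Starting from $H_0$, we apply (9) $K$ times. The resulting matrices $H_l$ represent $\beta^l$, and $H_K$ solves $(S)$.

## 6. Computational complexity

An *iteration* is either one application of (9) or the inversion that gives the distances $d_{ij}$. We include in it the work done before the next such step.

**Theorem 8** *Fix $\varepsilon>0$. For a feasible instance of $(P)$, the algorithm of Section 2 returns an integral optimal flow with high probability. It performs $\tilde O(m^\varepsilon)$ iterations, each based on the inverse of one matrix of order $\tilde O(n)$. It can be implemented in depth $\tilde O(m^\varepsilon)$ with either*

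*(a) $\tilde O(n^\omega m^\varepsilon)$ unit-cost arithmetic operations and comparisons, on matrices whose entries are rationals of $(nM)^{O(1)}$ bits; or*

*(b) $\tilde O(n^{\omega+2}m^\varepsilon)$ bit operations.*

We prove it in two lemmas.

**Lemma 9** *The algorithm solves $\tilde O(m^\varepsilon)$ subproblems in $\tilde O(m^\varepsilon)$ iterations. If these subproblems are solved correctly, its output is $x^*$ with high probability.*

**Proof:** Step 1 ensures $g\le G$. By Lemmas 2 and 5, each pass through Steps 3 to 5 preserves this inequality. After $2\rho$ passes,

$$g\le(0.4+0.6e^{-2})G<G/2 .$$

Thus $g\le G$ still holds after $G$ is halved. At termination $g<1/2$, and Lemma 1 shows that rounding gives $x^*$.

The number $G$ takes $O(\log(nM))$ values. So there are $O(\rho T\log(nM))=\tilde O(m^\varepsilon)$ subproblems. By Section 5, each takes $O(\log^22W)$ iterations. A union bound covers all the failure events. □

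We use the following result of Kaltofen and Pan [13].

> Over a field of characteristic zero or greater than $N$, the determinant and the inverse of a nonsingular $N\times N$ matrix can be computed with $N^\omega\log^{O(1)}N$ field operations in depth $\log^{O(1)}N$. The algorithm draws random elements from a set $\Sigma$ and fails with probability $O(N^2/|\Sigma|)$.

**Lemma 10** *An iteration can be implemented in depth $\tilde O(1)$, with $\tilde O(n^\omega)$ operations in model (a) or $\tilde O(n^{\omega+2})$ operations in model (b). In both cases the subproblem is solved correctly with high probability.*

**Proof:** We first remove the indeterminates other than $\tau$.

Each $H_l$ is the Schur complement of a block $T_l$ in a polynomial matrix of order at most $2^lN$. Each entry of that matrix is a sum of at most $2^l$ monomials. These have degree at most $N$ in $\tau$ and at most $2l+1$ in the other indeterminates. This follows by induction, with $T_0$ empty. Take two copies of the matrix for $H_l$, and combine their rows and columns outside $T_l$ as in (10). Then keep only the rows $X$ and the columns $X'$ of the second block. The construction also gives

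$$\det T_{l+1}=\pm(\det T_l)^2\det S_{22}[X,X'] .$$

Since $2^K=O(W)$, every minor of $H_l$ or $S$ is a polynomial of degree $(NW)^{O(1)}$ divided by $\det T_l$ or its square.

Substitute independent random elements of $\{1,\dots,(NW)^{C}\}$ for the indeterminates other than $\tau$, where $C$ is a large constant. We may assume $W\ge nM$. Apply the Schwartz–Zippel lemma to the lowest coefficients in $\tau$. With high probability, the substitution preserves the orders of all $\det T_l$ and of all entries of $H_K$. It then preserves the orders of the pivot determinants, and it decreases the order of no minor. The same argument covers the inversion that gives the $d_{ij}$.

*Model (a).* After the substitution, all these numerators and denominators are integer polynomials in $\tau$. The absolute values of the coefficients of each sum to at most $\Omega$, where $\log\Omega=(NW)^{O(1)}$. Choose $2\Omega$ of the form $2^{2^j}$, and compute $\tau=(2\Omega)^{-3}$ by repeated squaring.

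A polynomial of order $o$ now has absolute value between $\tau^o/2$ and $\Omega\tau^o$. Hence the pivot matrices are nonsingular. Moreover, an entry of order $o$ has absolute value within a factor $\tau^{-1/3}$ of $\tau^o$. The orders that we need lie in $[-N,N]$, so binary search finds them. An iteration takes one inversion and $O(1)$ matrix products, which cost $\tilde O(N^\omega)$ operations in depth $\tilde O(1)$. The entries have $(NW)^{O(1)}$ bits.

*Model (b).* Work modulo a sufficiently large prime $p=(NW)^{O(1)}$, with truncated Laurent series in $\tau$. Moving one unit of demand changes $\Phi$ by at most $N$. By (11) and Cramer's rule, all entries of $S$ and of $S_{22}[X,X']^{-1}$ therefore have order at least $-N$.

An error of order at least $o\ge2N$ in $H$ thus causes an error of order at least $o-2N$ in the inverse. The error in (9) has order at least $o-4N$. It suffices to truncate every series at the exponent $(4K+2)N$.

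After multiplication by $\tau^N$, the matrix to be inverted is a polynomial matrix of degree $\tilde O(N)$. Its determinant and adjugate have degree $\tilde O(N^2)$. Evaluate them by [13] at $\tilde O(N^2)$ random points in parallel. With high probability, the points are distinct and none is a root of the determinant. Then interpolate, and divide the series. Evaluation, interpolation and series division take a nearly linear number of operations per entry, in polylogarithmic depth [4]. The total is $\tilde O(N^{\omega+2})$ bit operations.

In both models, the remaining work between two iterations takes $\tilde O(n^2)$ operations in depth $\tilde O(1)$, by Lemma 5. □

The reduction in Sections 3 and 4 uses only short numbers. We can therefore combine it with the cutting plane approach that Blikstad et al. [5] use for uncapacitated problems.

**Corollary 11** *Let the arcs of a feasible instance of $(P)$ be divided between two parties who both know $b$ and $M$. For fixed $\varepsilon>0$, there is a randomized protocol with $\tilde O(nm^\varepsilon)$ bits of communication after which, with high probability, each party holds its part of an optimal flow.*

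**Proof:** The parties exchange $Ax$ after each Step 5, and the first party handles the artificial arcs. Each party constructs the pieces and samples of Section 4 for its own arcs, and sends its $\tilde O(n)$ objective coefficients. By Lemma 9, it remains to solve $(S)$ with $\tilde O(N)$ bits when the constraints are divided. We may assume $\beta\ne0$.

Relax every constraint by a small $\delta=1/\mathrm{poly}$. Both parties run the center of gravity method from $[-2W,2W]^N$. At each center, a party sends a violated constraint if it has one. Otherwise both cut with the objective. By Grünbaum's theorem, each cut removes a constant fraction of the volume.

The cube of side $\delta$ centered at an optimum satisfies the relaxed constraints. After $O(N\log(W/\delta))$ steps, an objective cut must have removed one of its points. The parties then know a point $\zeta$ that satisfies the relaxed constraints and whose value is at least the optimum minus $\delta NW$.

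Round each $\zeta_j$ to $\lfloor\zeta_j+\vartheta\rfloor$, with a common uniform $\vartheta\in[0,1)$. There are at most $N+1$ possible results, so the choice takes few bits to send. The rounding preserves the expected objective value, and the result is feasible with probability at least $1-N\delta$. All rounded objective values are integers of absolute value $O(NW^2)$. Hence the result is optimal with probability $1-O(\delta N^2W^2)$. □

## 7. Conclusions

For every fixed $\varepsilon>0$, a feasible capacitated minimum cost flow problem reduces, with high probability, to $\tilde O(|E|^\varepsilon)$ uncapacitated problems with $\tilde O(|V|)$ nodes. Each of these is solved by $\tilde O(1)$ inversions of matrices of order $\tilde O(|V|)$. The factor $|E|^{0.5}$ in the iteration bound of [17], and the factor $|V|^{0.5}$ in that of [16], are thus replaced by $|E|^\varepsilon$. The price is randomization, further logarithmic factors, and matrix entries of high precision.

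We do not know whether the factor $|E|^\varepsilon$ can be removed. We also do not know whether $\tilde O(|V|^\omega)$ bit operations per iteration suffice. By Lemmas 5 and 9, it would be enough to answer the second question for uncapacitated problems.
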